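# Optimal randomized subset search for causal DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data leaves some edges of a causal DAG unoriented, and each experiment that helps to orient them has a cost. In the subset search problem of Choo and Shiragur, only a given set $T$ of target edges has to be oriented. The benchmark is the subset verification number $\nu$, the number of atomic interventions that would suffice if the DAG were known. The best previous guarantee, due to Shiragur, Zhang and Uhler, is $O(\nu\log n\log\omega)$ interventions in expectation on graphs with $n$ vertices and clique number $\omega$.

We give an efficient randomized algorithm that uses $O(\nu\log(t/\nu))$ interventions in expectation, where $t\le n$ counts the endpoints of the target edges. This is optimal up to a constant factor for all values of $t$ and $\nu$. For interventions on at most $k$ vertices, we obtain competitive ratio $O(\log t)$, with no dependence on $k$. This improves on the known ratio $O(\log n\log k)$ even when the whole graph is to be recovered. We also show that the vertex cover lower bound of Choo and Shiragur, proved against an adaptive adversary, holds for a DAG fixed in advance. The proofs rest on an explicit description of the interventions, of any size, that orient a given edge.

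## 1 Introduction

Under causal sufficiency and faithfulness, observations determine a causal directed acyclic graph (DAG) up to Markov equivalence [VP90, AMP97]. The remaining edge directions can be learned by intervening on variables. Often only a few of these directions matter, such as those near one gene in a large regulatory network. The number of experiments should then reflect the difficulty of those edges rather than that of the whole network.

Choo and Shiragur [CS23a] formalized this goal for ideal interventions. Let $R(G,\mathcal I)$ denote the arcs of $G$ that are identified by observations together with a set $\mathcal I$ of interventions.

**Definition 1 (Subset verification number).** For a DAG $G=(V,E)$ and $T\subseteq E$, the number $\nu_k(G,T)$ is the least size of a set $\mathcal I$ of interventions, each on at most $k$ vertices, with $T\subseteq R(G,\mathcal I)$.

**Definition 2 (Subset search).** The input is the essential graph of a hidden DAG $G^*$ and a set $T$ of its edges. The task is to choose interventions adaptively until $T\subseteq R(G^*,\mathcal I)$, keeping $|\mathcal I|$ small.

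They showed that $\nu_1(G,T)$ is computable in polynomial time. They also showed that an adaptive adversary can force $\mathrm{vc}(T)-1$ atomic interventions while $\nu_1(G^*,T)=1$, where $\mathrm{vc}(T)$ is the vertex cover number of $T$. Their own search algorithm therefore competes with the larger quantity $\nu_1(G^*,E)$.

Shiragur, Zhang and Uhler [SZU23] later showed that a randomized algorithm can compete with $\nu_1(G^*,T)$ when $G^*$ is fixed in advance. Their ratio is $O(\log^2 n)$ in the worst case, whereas the known lower bound is $\Omega(\log n)$ [CSB22]. We close this gap.

### 1.1 Our contributions

Let $t$ be the number of endpoints of edges in $T$, and let $\nu=\nu_1(G^*,T)$.

#### 1.1.1 Atomic interventions

We orient any $T$ with $O(\nu\log(t/\nu))$ interventions in expectation (Theorem 10). Compared with [SZU23], the factor $\log\omega$ disappears and $\log n$ becomes $\log(t/\nu)$. In particular, the ratio does not depend on the size of the surrounding graph.

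#### 1.1.2 Bounded size interventions

For every $k$, we orient any $T$ with $O(\log t\cdot\nu_k(G^*,T))$ interventions of size at most $k$, in $O(\log t)$ adaptive rounds (Theorem 11). The corresponding deterministic bound of [CS23a] is $O(\log t\cdot\log k\cdot\nu_k(G^*,E))$. Randomization thus gives the smaller benchmark and also removes the factor $\log k$.

#### 1.1.3 Lower bounds

The atomic bound is optimal for all $t$ and $\nu$. The bounded size ratio is optimal whenever $k\le t^{1-\Omega(1)}$ (Lemma 12). We also show that no randomized algorithm has a ratio below $\mathrm{vc}(T)$ on all instances, even against an oblivious adversary (Theorem 13). Hence $t$ cannot be replaced by $\mathrm{vc}(T)$ inside the logarithm.

### 1.2 Organization

Section 2 fixes notation and reviews earlier work. Section 3 states the results. Section 4 presents the splitting procedure used by both algorithms, and Section 5 discusses open questions. Appendix A contains all proofs.

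## 2 Preliminaries and related work

Logarithms are to base 2 unless indicated otherwise.

### 2.1 Basic graph definitions

In a DAG, $\mathrm{Pa}(v)$, $\mathrm{Anc}(v)$ and $\mathrm{Des}(v)$ are the parents, ancestors and descendants of $v$. Square brackets, as in $\mathrm{Pa}[v]$, add $v$ itself. We write $x\le y$ if $x\in\mathrm{Anc}[y]$, and $h(e)$ for the head of an arc $e$. A *v-structure* is an induced subgraph $a\to b\leftarrow c$.

A *chain graph* is a partially directed graph with no partially directed cycle. Its *chain components* are the components of its undirected part. No arc joins two vertices of the same chain component.

We use two standard facts about a chordal graph $U$ [BP93].

- For any vertex $v$, there is a vertex ordering that starts at $v$ and in which the earlier neighbors of each vertex form a clique.
- $U$ has a *clique tree*, computable in polynomial time. Its nodes are the at most $|V(U)|$ maximal cliques, and the nodes that meet any given connected vertex set form a subtree. If $U$ is disconnected, we link the trees of its components arbitrarily.

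### 2.2 Interventions and verifying sets

An intervention $S\subseteq V$ reveals the direction of each edge with exactly one endpoint in $S$. It is *atomic* if $|S|=1$.

Given $\mathcal I\subseteq2^V$, consider the DAGs that have the skeleton and v-structures of $G$ and agree with $G$ on all revealed edges. The arcs common to all of them form $R(G,\mathcal I)$. Directing exactly these edges gives the interventional essential graph $\mathcal E_{\mathcal I}(G)$, which Meek's rules compute in polynomial time [Mee95]. Deleting $R(G,\mathcal I)$ from $G$ leaves a DAG $G^{\mathcal I}$.

**Lemma 3 ([HB12]; [CS23a, Theorem 7]).** For every DAG $G$ and intervention sets $\mathcal I,\mathcal J$:

1. $\mathcal E_{\mathcal I}(G)$ is a chain graph with chordal chain components and no induced subgraph $a\to b-c$.
2. $G^{\mathcal I}$ has no v-structures.
3. $R(G,\mathcal I\cup\mathcal J)=R(G,\mathcal I)\cup R(G^{\mathcal I},\mathcal J)$.

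At any point of a search, the *state* is the undirected part $U$ of $\mathcal E_{\mathcal I}(G^*)$. The algorithm knows $U$, but not its true orientation $D=(G^*)^{\mathcal I}$. By Lemma 3, the rest of the search is a search on $D$. Parents, ancestors and $\le$ always refer to the DAG $D$ of the state under discussion.

A target edge is *active* if it belongs to $U$. We discard targets that are oriented at the outset and assume that $T\neq\emptyset$. Probabilities are over the algorithm's coins, with $G^*$ fixed.

### 2.3 Hasse diagrams

The following facts are essentially contained in [CS23a]. We include a short proof for completeness.

**Lemma 4.** Let $D$ be a DAG without v-structures and let $z$ be a vertex.

1. $\mathrm{Pa}[z]$ is a clique, and $\mathrm{Anc}[z]$ is totally ordered by $\le$.
2. If $x\to y$ and $x<z\le y$, then $x\to z$.
3. A connected vertex set that meets $\mathrm{Des}[z]$ and avoids $\mathrm{Pa}(z)$ is contained in $\mathrm{Des}[z]$.
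4. Every nonempty connected vertex set has a least element under $\le$.

By the first item, the Hasse diagram of $\le$ is a forest. Its arcs, the *Hasse arcs*, join each non-source vertex to its greatest parent.

### 2.4 Related work

For $T=E$, Choo, Shiragur and Bhattacharyya [CSB22] characterized verifying sets through covered edges. Using the clique separators of [GRE84], they obtained deterministic ratios $O(\log n)$ for $k=1$ and $O(\log n\log k)$ for $k>1$. They also noted the $\Omega(\log n)$ lower bound on paths. For node-induced target sets, [CS23a, Theorems 23 and 24] replaces $n$ by $t$ but keeps the benchmark $\nu_k(G^*,E)$. The trade-off between interventions and rounds for $T=E$ is studied in [CS23b].

The closest work is [SZU23]. It halves a chain component by running a randomized binary search inside a balanced clique separator, at an expected cost of $O(\log\omega)$. It bounds $\nu$ from below by the number of chain components that contain an active target. We borrow from it the idea of randomizing inside a balanced clique, and the observation that an intervention separates descendants from non-descendants. Our measure of progress and our distribution on the clique are different. Together they let two interventions replace the binary search.

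Random subsets were used as interventions in [HLV14, SKDV15], with guarantees in terms of $n$ and $k$ rather than the verification number.

## 3 Results

Sections 3.1 and 3.2 give the structural results. Sections 3.3 and 3.4 give the upper bounds, and Section 3.5 gives the lower bounds.

### 3.1 The interventions that orient an edge

By [CS23a, Theorem 10], the vertices whose atomic intervention orients a given arc form a path in the Hasse diagram. We locate the top of this path inside a set that the algorithm can compute, and we extend the statement to interventions of any size.

**Definition 5 (Region and interval).** Let $D$ be a DAG without v-structures, with skeleton $U$, and let $e=\{u,v\}$ be an edge. Delete from $U$ all common neighbors of $u$ and $v$. The *region* $X(e)$ is the vertex set of the component that contains $e$. Let $\mathrm{top}(e)$ be its least element. The *interval* of $e$ is
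$$J(e)=\{z:\mathrm{top}(e)\le z\le h(e)\}.$$

The region depends only on $U$, whereas the interval depends on the hidden orientation. A set $S$ *splits* $J(e)$ if it contains some but not all of its vertices.

**Theorem 6.** Let $D$ be a DAG without v-structures. An edge $e$ belongs to $R(D,\mathcal J)$ if and only if some $S\in\mathcal J$ splits $J(e)$.

The interval contains both endpoints of $e$. So an atomic intervention on $z$ orients $e$ exactly when $z\in J(e)$.

**Corollary 7.** We have $\nu\le k\cdot\nu_k(G^*,T)$ and $\nu\le t/2$.

### 3.2 The load of a set of target edges

An algorithm cannot tell how many targets the best single intervention would orient. Regions give a computable upper bound on this number, which we use as our measure of progress.

**Definition 8 (Load).** For a set $A$ of edges of the state $U$ and a clique $K$ of $U$, let
$$A(K)=\{e\in A:X(e)\cap K\ne\emptyset\},\qquad \mathrm{load}(A)=\max_K|A(K)|.$$

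The maximum is attained at a maximal clique, so it can be found in polynomial time.

**Lemma 9.** Let $A$ be a set of active targets.

1. Further interventions can only shrink the region of an edge that stays active. Hence the load of the active part of $A$ never increases.
2. If $\mathrm{load}(A)\le L$, then $|A|\le\nu L$.
3. If $\mathrm{load}(A)\le L$, then $|A|\le t\sqrt{2L}$.

### 3.3 Subset search with atomic interventions

**Theorem 10.** There is a randomized algorithm, running in expected polynomial time, that orients any set $T$ of target edges in any DAG $G^*$ using a set $\mathcal I$ of atomic interventions with
$$\mathbb E|\mathcal I|\le512\,\nu\log\frac{8t}{\nu}\in O\Big(\nu\log\frac t\nu\Big).$$

The algorithm does not need to know $\nu$. We show that when the active set $A$ has load about $L$, an expected $O(|A|/L)$ interventions halve the load. By Lemma 9, each halving costs $O(\nu)$, and all but $O(\log(t/\nu))$ of the halvings together cost $O(\nu)$.

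### 3.4 Subset search with bounded size interventions

**Theorem 11.** For every $k\ge1$ there is a randomized algorithm, running in expected polynomial time, that orients any $T$ using a set $\mathcal I$ of interventions of size at most $k$ with
$$\mathbb E|\mathcal I|\in O\Big(\log t+\frac\nu k\log\frac t\nu\Big)\subseteq O\big(\log t\cdot\nu_k(G^*,T)\big).$$
For every $\delta\in(0,1)$, with probability at least $1-\delta$ it uses $O(\log(t/\delta))$ adaptive rounds and $O(\log(t/\delta)\cdot\nu_k(G^*,T))$ interventions. All implied constants are absolute.

Earlier algorithms lose a factor $\log k$ because they simulate atomic interventions exactly, using a separating system. We instead discard each chosen vertex with probability $1/2$ and pack the rest arbitrarily. By Theorem 6, each edge that the atomic interventions would have oriented is still oriented with probability at least $1/2$. Labels on the target edges then let the search advance without waiting for the parts of the graph that were unlucky.

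### 3.5 Lower bounds

The first bound is the path example of [CSB22], applied to many paths at once. By Corollary 7, it covers all possible values of $t$ and $\nu$.

**Lemma 12.** For all integers $1\le\nu\le t/2$ and $k\ge1$, there are an essential graph and a target set $T$ with $t$ endpoints such that:

- every DAG $G$ in the class has $\nu_1(G,T)=\nu$ and $\nu_k(G,T)=\lceil\nu/k\rceil$;
- every randomized algorithm with interventions of size at most $k$ uses, on some fixed DAG in the class, at least $\frac\nu k\log_3\lfloor t/\nu\rfloor$ interventions in expectation.

Taking $k=1$ matches Theorem 10. Taking $\nu=k$ gives ratio $\Omega(\log(t/k))$, which matches Theorem 11 for $k\le t^{1-\Omega(1)}$.

Intervening on a minimum vertex cover of $T$ always orients $T$. The next result shows that this can be essentially optimal. It strengthens [CS23a, Lemma 21], whose adversary chooses the DAG in response to the interventions.

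**Theorem 13.** For every integer $s\ge1$ and every $\delta\in(0,1)$, there are an essential graph and a target set $T$ with $\mathrm{vc}(T)=s$ such that the following holds. For every randomized algorithm with atomic interventions, the class contains a fixed DAG $G^*$ with $\nu_1(G^*,T)=1$ on which the algorithm makes at least $s$ interventions with probability at least $1-\delta$.

These instances have $t$ exponential in $s$, as Theorem 10 requires.

## 4 Splitting a bundle with two interventions

A *bundle* is a nonempty set $F$ of edges of $U$ whose regions all meet one common clique. For any $e,f\in F$, the set $X(e)\cup X(f)$ is then connected.

A clique $K$ is *balanced* for $F$ if each component of $U-K$ contains at most $|F|/2$ edges of $F$. Here and below, a component contains an edge if it contains both endpoints. To find a balanced clique, assign each edge of $F$ to a clique tree node containing it, and take a weighted centroid $K$ of the tree. This works because the nodes that meet a given component of $U-K$ all lie in one branch at $K$.

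**Algorithm 1: $\mathrm{Pivots}(U,F)$.**

1. Compute a clique $K$ that is balanced for $F$.
2. Draw $e,f\in F$ independently and uniformly. If one component of $U-K$ contains both, return $\emptyset$.
3. Otherwise the connected set $X(e)\cup X(f)$ meets $K$. For each $g\in\{e,f\}$, take a shortest path $Q_g$ within this set from the endpoints of $g$ to $K$. Let $z_g\in K$ be its last vertex.
4. Return $\{z_e,z_f\}$.

**Lemma 14 (Splitting lemma).** Let $D$ be a DAG without v-structures, with skeleton $U$, and let $F$ be a bundle. Intervene atomically on the vertices of $\mathrm{Pivots}(U,F)$. With probability at least $1/4$, every resulting chain component contains at most $\frac{15}{16}|F|$ edges of $F$.

The argument resembles the analysis of a random pivot in quicksort. The earlier of the two pivots is a descendant of the top of one sampled edge, and an ancestor of the head of one sampled edge. Since the sampled edges are unlikely to be extreme, a constant fraction of $F$ is likely to have each of these two properties. No chain component can keep edges of both kinds.

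The algorithm of Theorem 10 repeatedly splits a largest bundle.

**Algorithm 2: atomic subset search.** While the set $A$ of active targets is nonempty:

1. Find a clique $K_0$ of the current state $U$ with $|A(K_0)|=\mathrm{load}(A)$.
2. Intervene atomically on the vertices of $\mathrm{Pivots}(U,A(K_0))$, and update $U$ and $A$.

The bounded size algorithm splits many bundles at once. It is given in Appendix A.4.

## 5 Conclusion and discussion

In the worst case over instances with parameters $t$ and $\nu$, randomized atomic subset search takes $\Theta(\nu\log(t/\nu))$ interventions in expectation. The optimal competitive ratio is therefore $\Theta(\log t)$, and the same holds for interventions of size $k\le t^{1-\Omega(1)}$. Randomization is necessary by [CS23a, Lemma 21].

We have not determined the optimal ratio when $k$ is close to $t$ or larger. It also remains open whether a deterministic algorithm can avoid the factor $\log k$ when $T=E$. Our constants are large, especially in Theorem 11, and we have not tested the algorithms empirically. Finally, the results assume ideal interventions, faithfulness and causal sufficiency, and do not address sampling error.

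## References

- [AMP97] S. Andersson, D. Madigan, M. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 1997.
- [BP93] J. Blair, B. Peyton. An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*, 1993.
- [CS23a] D. Choo, K. Shiragur. Subset verification and search algorithms for causal DAGs. *AISTATS*, 2023. arXiv:2301.03180.
- [CS23b] D. Choo, K. Shiragur. Adaptivity complexity for causal graph discovery. *UAI*, 2023. arXiv:2306.05781.
- [CSB22] D. Choo, K. Shiragur, A. Bhattacharyya. Verification and search algorithms for causal DAGs. *NeurIPS*, 2022. arXiv:2206.15374.
- [GRE84] J. Gilbert, D. Rose, A. Edenbrandt. A separator theorem for chordal graphs. *SIAM Journal on Algebraic and Discrete Methods*, 1984.
- [HB12] A. Hauser, P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 2012.
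- [HLV14] H. Hu, Z. Li, A. Vetta. Randomized experimental design for causal graph discovery. *NeurIPS*, 2014.
- [Mee95] C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 1995.
- [SKDV15] K. Shanmugam, M. Kocaoglu, A. Dimakis, S. Vishwanath. Learning causal graphs with small interventions. *NeurIPS*, 2015.
- [SZU23] K. Shiragur, J. Zhang, C. Uhler. Meek separators and their applications in targeted causal discovery. *NeurIPS*, 2023. arXiv:2310.20075.
- [VP90] T. Verma, J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

## Appendix A: Deferred proofs

### A.1 The interventions that orient an edge

**Proof of Lemma 4.** Two non-adjacent parents would form a v-structure, so parent sets are cliques. If $y$ has parents and $p$ is the greatest of them, then every other parent of $y$ is a parent of $p$. Thus $\mathrm{Anc}(y)=\mathrm{Anc}[p]$, and item 1 follows by induction along a topological order.

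Item 2 is trivial for $z=y$. Otherwise $x<z\le p$, so $x\to p$, and the same induction applies.

For item 3, consider an edge between $y\in\mathrm{Des}[z]$ and $x\notin\mathrm{Des}[z]$. It is directed $x\to y$. Both $x$ and $z$ lie in $\mathrm{Anc}[y]$, so $x<z$ by item 1, and $x\in\mathrm{Pa}(z)$ by item 2. Hence every path that leaves $\mathrm{Des}[z]$ meets $\mathrm{Pa}(z)$.

For item 4, apply item 3 to a minimal element of the set. ∎

**Proof of Theorem 6.** Let $e$ be the arc $u\to v$, and write $w=\mathrm{top}(e)$ and $J=J(e)$. By Lemma 4, $J$ is the vertex set of the Hasse path from $w$ to $v$.

*Direction 1: if some $S\in\mathcal J$ splits $J$, then $e$ is oriented.*

We first find a directed induced path $Q$ that starts at $w$ and ends with $e$. If $w=u$, take $Q=e$. Otherwise take a shortest path within $X(e)$ from $w$ to $\{u,v\}$. Its penultimate vertex is adjacent to exactly one of $u$ and $v$, because $X(e)$ contains no common neighbor of them. Its earlier vertices are adjacent to neither. Appending the other endpoint of $e$ therefore gives an induced path $Q$.

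The first edge of $Q$ points away from $w$, since $w$ is least in $X(e)$. As $D$ has no v-structures, all later edges point forward too. So $Q$ is directed, ends with $u\to v$, and lies within $J$.

Since $S$ splits $J$, it contains exactly one endpoint of some Hasse arc $y\to z$ within $J$. This arc is oriented in $\mathcal E_{\mathcal J}(D)$. The path $Q$ has an arc $p\to p'$ with $p\le y<z\le p'$. If this arc were undirected in $\mathcal E_{\mathcal J}(D)$, it would form a partially directed cycle with the Hasse path from $p$ to $p'$. So it is oriented. Since $Q$ is induced, Lemma 3(1) shows that each later arc of $Q$ is oriented, including $e$.

*Direction 2: if no $S\in\mathcal J$ splits $J$, then $e$ is not oriented.*

We claim that
$$\mathrm{Pa}(y)\setminus J=\mathrm{Pa}(w)\qquad\text{for all }y\in J.\tag{1}$$
If $x\in\mathrm{Pa}(y)\setminus J$, then $x<w\le y$, so $x\to w$ by Lemma 4(2). Conversely, a parent $x$ of $w$ is adjacent to $X(e)$ but lies outside it, so it is a common neighbor of $u$ and $v$. Then $x\to v$, and Lemma 4(2) gives $x\to y$. This proves (1).

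The graph $U[J]$ is chordal. Order $J$, starting at $v$, so that the earlier neighbors of each vertex form a clique. Let $D'$ be obtained from $D$ by redirecting the edges within $J$ along this order.

The graph $D'$ is acyclic. A topological order lists first $V\setminus\mathrm{Des}[w]$, then $J$ in the new order, and then $\mathrm{Des}[w]\setminus J$, with the first and last blocks ordered as in $D$.

Every parent set in $D'$ is a clique. For vertices outside $J$ it is unchanged. For a vertex of $J$ it is the union of $\mathrm{Pa}(w)$ and a clique within $J$, and these are completely joined by (1).

So $D'$ is Markov equivalent to $D$. No edge within $J$ is revealed by $\mathcal J$, so $D'$ agrees with $D$ on all revealed edges. It contains $v\to u$, and hence $e\notin R(D,\mathcal J)$. ∎

**Proof of Corollary 7.** Work in the initial state. The interventions of an optimal verifying set with size bound $k$ use at most $k\,\nu_k(G^*,T)$ vertices, and these meet every target interval. Intervening on them atomically therefore orients $T$.

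For the second bound, color each of the $t$ endpoints by the parity of the number of endpoints among its ancestors. The interval of a target $u\to v$ contains $u$ and the next endpoint on the Hasse path from $u$ to $v$. These two have different colors. So each color class meets every target interval, and the smaller class has at most $t/2$ vertices. ∎

### A.2 The load of a set of target edges

**Proof of Lemma 9.**

*Item 1.* Let $U'$ be a later state containing $e=\{u,v\}$, and let $X'(e)$ be the region in $U'$. This set is connected in $U$. Components of $U'$ are induced subgraphs of $U$. So a vertex of $X'(e)$ adjacent to both $u$ and $v$ in $U$ would be adjacent to both in $U'$, which is impossible. Hence $X'(e)\subseteq X(e)$. Every clique of $U'$ is a clique of $U$, so the load cannot increase.

*Item 2.* Let $Z^*$ be a set of $\nu$ vertices whose atomic interventions orient $T$. By Lemma 3(3), they orient each $e\in A$ in the current DAG $D$. By Theorem 6, some $z\in Z^*$ satisfies $\mathrm{top}(e)\le z\le h(e)$.

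If $z=\mathrm{top}(e)$, then $z\in X(e)$. Otherwise $X(e)$ has vertices both inside and outside $\mathrm{Des}[z]$, so it meets $\mathrm{Pa}(z)$ by Lemma 4(3). In both cases $e\in A(\mathrm{Pa}[z])$. Since $\mathrm{Pa}[z]$ is a clique, $A$ is covered by $\nu$ sets of size at most $L$.

*Item 3.* Assume $A\neq\emptyset$ and put $d=|A|/t$. Starting from the $t$ endpoints, repeatedly delete a vertex with fewer than $d$ remaining edges of $A$. Fewer than $td=|A|$ edges are lost. So a nonempty set $W$ remains in which every vertex is incident to at least $d$ edges of $A$ within $W$.

The chordal graph $U[W]$ has a vertex whose closed neighborhood $K$ in $U[W]$ is a clique. Then $|K|>d$, and at least $|K|d/2\ge d^2/2$ edges of $A$ have an endpoint in $K$. All of them belong to $A(K)$. Hence $d^2\le2L$. ∎

### A.3 Subset search with atomic interventions

**Proof of Lemma 14.** For $y\in K$, define
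$$F^-(y)=\{g\in F:\mathrm{top}(g)\le y\},\qquad F^+(y)=\{g\in F:y\le h(g)\}.$$

*Step 1: the effect of one intervention.* Intervene on $y$. Every arc that enters $\mathrm{Des}[y]$ has a tail $x<y$, so its interval contains $y$ and it becomes oriented. Thus each chain component is either contained in $\mathrm{Des}[y]$ or disjoint from it.

A component disjoint from $\mathrm{Des}[y]$ contains no edge of $F^+(y)$. A component inside $\mathrm{Des}[y]$ contains no edge $g\in F^-(y)$, because such an edge would have $y\in J(g)$ and be oriented. So every chain component contains at most
$$|F|-\min\{|F^-(y)|,|F^+(y)|\}\tag{2}$$
edges of $F$. Further interventions preserve this bound.

*Step 2: the earlier pivot.* Suppose that Algorithm 1 reaches its third step. The clique $K$ is totally ordered by $\le$. Let $z$ be the lesser of $z_e$ and $z_f$. Since $z\in X(e)\cup X(f)$, one of $e,f$ lies in $F^-(z)$.

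We claim that one of the paths $Q_e,Q_f$ avoids $\mathrm{Pa}(z)$. Their last vertices lie in $\mathrm{Des}[z]$, and so are not parents of $z$. If $e$ or $f$ has an endpoint in $K$, its path is a single vertex and the claim holds. Otherwise $e$ and $f$ lie in different components of $U-K$, and these components contain $Q_e-z_e$ and $Q_f-z_f$ respectively. The clique $\mathrm{Pa}(z)$ cannot meet both components, which proves the claim.

By Lemma 4(3), a path $Q_g$ that avoids $\mathrm{Pa}(z)$ lies in $\mathrm{Des}[z]$. It starts at an endpoint of $g$, so $z\le h(g)$. Thus one of $e,f$ lies in $F^+(z)$.

*Step 3: the probability.* The sets $F^-(y)$ for $y\in K$ are nested. So the union $B^-$ of those with fewer than $|F|/16$ elements itself has fewer than $|F|/16$ elements. Define $B^+$ in the same way from the nested sets $F^+(y)$.

Since $K$ is balanced, the algorithm returns $\emptyset$ with probability at most $1/2$. The probability that $e$ or $f$ lies in $B^-\cup B^+$ is at most $4/16$. With probability at least $1/4$, neither event occurs. Step 2 then shows that $F^-(z)\not\subseteq B^-$ and $F^+(z)\not\subseteq B^+$. So both sets have at least $|F|/16$ elements, and (2) completes the proof. ∎

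**Proof of Theorem 10.** We analyze Algorithm 2. For $L=2^j$ with $j\ge0$, let *phase $L$* consist of the iterations that start with $L/2<\mathrm{load}(A)\le L$. By Lemma 9(1), these iterations are consecutive.

Fix a phase, put $\gamma=L/32$, and consider the potential
$$\phi=\sum_H\max\{|A\cap E(H)|-\gamma,\,0\},$$
where $H$ ranges over the current chain components. Neither splitting a component nor removing edges from $A$ can increase $\phi$.

Call an iteration *successful* if the event of Lemma 14 occurs for $F=A(K_0)$. We claim that a successful iteration lowers $\phi$ by at least $\gamma$.

The bundle $F$ lies in one component $H$. Put $x=|A\cap E(H)|$, so that $x\ge|F|>16\gamma$ and $H$ contributes $x-\gamma$ to $\phi$. After a success, each new component inside $H$ has at most $x-|F|/16\le x-\gamma$ active targets. If at most one of them has more than $\gamma$ active targets, they contribute at most $x-2\gamma$ in total. If two or more do, the same bound holds because $\gamma$ is subtracted at least twice. This proves the claim.

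At the start of the phase, Lemma 9 gives
$$\phi\le|A|\le L\mu_L,\qquad\text{where }\mu_L=\min\{\nu,\ t\sqrt{2/L}\}.$$
So the phase has at most $32\mu_L$ successful iterations. Given the past, each iteration succeeds with probability at least $1/4$, and it makes at most two interventions. The expected cost of the phase is therefore at most $256\mu_L$.

At most $2+2\log(t/\nu)$ phases have $L\le2t^2/\nu^2$. Over the remaining phases, $\mu_L$ is bounded by a geometric sequence with first term $\nu$ and ratio $1/\sqrt2$, whose sum is less than $4\nu$. Hence
$$\mathbb E|\mathcal I|\le256\,\nu\Big(2\log\frac t\nu+6\Big)=512\,\nu\log\frac{8t}\nu.$$
The same quantity bounds the expected number of iterations, and each iteration takes polynomial time. ∎

### A.4 Subset search with bounded size interventions

For a vertex set $Z$, the operation $\mathrm{Batch}(Z)$ keeps each vertex of $Z$ independently with probability $1/2$. It partitions the kept vertices into at most $\lceil|Z|/k\rceil$ sets of size at most $k$, and intervenes on each set. This takes one adaptive round.

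**Lemma 15.** Let $D$ be a DAG without v-structures, and let $W,Z$ be vertex sets. Suppose that no chain component contains $W$ after atomic interventions on $Z$. Then with probability at least $1/2$, no chain component contains $W$ after $\mathrm{Batch}(Z)$.

*Proof.* We may assume that $W$ lies in one component of $D$. If an arc $x\to y$ is undirected in some $\mathcal E_{\mathcal J}(D)$, then so is the whole Hasse path from $x$ to $y$, since there is no partially directed cycle. Each chain component is thus connected by undirected Hasse arcs. It follows that $W$ lies in one chain component exactly when no arc of the smallest Hasse subtree containing $W$ is oriented.

By hypothesis and Theorem 6, some arc $e$ of that subtree has a vertex $z\in J(e)\cap Z$. Take any other vertex $y\in J(e)$. With probability $1/2$, exactly one of $y$ and $z$ is kept, whether or not $y\in Z$. The intervention that contains the kept vertex then splits $J(e)$. ∎

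The next lemma says that a few bundles nearly contain all the others. Its proof is a standard bottom-up partition of a tree, of the kind also used in [CS23b].

**Lemma 16.** Let $A$ be a set of edges of $U$ and let $\theta>0$. One can find in polynomial time cliques $K_1,\dots,K_p$, with $0\le p\le|A|/\theta$, such that every clique $K$ satisfies $|A(K)|\le\theta$ or $|A(K)\setminus A(K_i)|\le\theta$ for some $i$.

*Proof.* Root a clique tree of $U$. For each $e\in A$, the nodes that meet $X(e)$ form a subtree. Put a token for $e$ on its highest node. Visit the nodes bottom-up. Whenever more than $\theta$ tokens remain at or below the current node, mark the node and remove those tokens. The marked nodes are $K_1,\dots,K_p$, and $p\le|A|/\theta$.

It suffices to check an unmarked maximal clique $K$. Walk upward from $K$ through unmarked nodes, and let $K'$ be the last node reached. Then $K'$ is the root, or its parent is some $K_i$. All tokens on the walk were still present when $K'$ was visited, so there are at most $\theta$ of them. If $e\in A(K)$ and its token is not on the walk, then the subtree of $e$ contains the parent of $K'$, so $e\in A(K_i)$. ∎

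Fix $\varepsilon=1/64$, and let $r$ be the least integer with $(127/128)^r\le\varepsilon^4$.

**Algorithm 3: $\mathrm{Reduce}(A,L)$,** for a set $A$ of active targets with $\mathrm{load}(A)\le L$.

1. Let $U$ be the state at the start of the call. Apply Lemma 16 with $\theta=\varepsilon L$, and fix the bundles $F_i=A(K_i)$. At any later time, the *parts* of $F_i$ are the sets $F_i\cap E(H)$ for the current chain components $H$. A part is *large* if it has more than $\varepsilon L$ edges.
2. Repeat $r$ times: let $Z$ be the union of $\mathrm{Pivots}(U,P)$ over all large parts $P$ of all the $F_i$, and run $\mathrm{Batch}(Z)$.
3. Call an edge of $A$ that is still active *bad* if it belongs to some $F_i$ that still has a large part, and *good* otherwise.

Pivots are always computed in the initial state $U$, where every nonempty subset of $F_i$ is a bundle. Several calls may run concurrently, in which case they pool their sets $Z$ in each of the $r$ rounds.

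**Lemma 17.** Each call $\mathrm{Reduce}(A,L)$, concurrent or not, has the following properties.

1. It contributes at most $2|A|/(\varepsilon^2L)$ vertices to each batch.
2. In the final state, its good edges have load at most $2\varepsilon L$.
3. The expected number of its bad edges is at most $\varepsilon|A|$.

*Proof.* There are at most $|A|/(\varepsilon L)$ bundles $F_i$. Each has at most $L$ edges, and hence at most $1/\varepsilon$ large parts. This gives item 1.

For item 2, let $K$ be a clique of the final state, lying in a chain component $H$. A good edge whose final region meets $K$ lies in $H$. By Lemma 9(1), it also lies in the set $A(K)$ computed in $U$. If that set has at most $\varepsilon L$ elements, we are done. Otherwise all but at most $\varepsilon L$ of its elements lie in a single $F_i$. This $F_i$ either has no good edges or has at most $\varepsilon L$ edges in $H$. The total is at most $2\varepsilon L$.

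For item 3, fix $i$ and let $q=\sum|P|^2$, summed over the large parts $P$ of $F_i$. Initially $q\le L^2$. Condition on the history before a round, and fix a large part $P$. Apply Lemmas 14 and 15 to the true orientation $D$ of $U$.

With probability at least $1/4$, atomic interventions on the pivots of $P$ would leave at most $\frac{15}{16}|P|$ of its edges in any one chain component. In that case, at least $|P|^2/16$ ordered pairs of edges of $P$ would not lie in a common chain component. Apply Lemma 15 to the endpoints of each such pair: the batch separates the pair with probability at least $1/2$. Earlier batches only refine the chain components further. So the expected number of ordered pairs of $P$ that remain in a common component is at most $\frac{127}{128}|P|^2$.

Every new large part is a subset of an old large part. Hence $\mathbb E[q]\le\varepsilon^4L^2$ after $r$ rounds. If a large part remains, then $q>\varepsilon^2L^2$, and this has probability at most $\varepsilon^2$ by Markov's inequality. The expected number of bad edges is therefore at most $\frac{|A|}{\varepsilon L}\cdot L\cdot\varepsilon^2=\varepsilon|A|$. ∎

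The main algorithm gives each active target a label $\ell(e)$ that is a power of two, with negative exponents allowed. The labels are *valid* if
$$\mathrm{load}(\{e:\ell(e)\le L\})\le L\qquad\text{for every power of two }L.$$
A nonempty set has load at least 1, so valid labels are at least 1. By Lemma 9(1), interventions preserve validity.

**Algorithm 4: bounded size subset search.** Label every target with the least power of two that is at least $|T|$. While the set $A$ of active targets is nonempty:

1. Put $m=|A|$, $\Psi=\sum_{e\in A}\ell(e)$ and $A_L=\{e\in A:\ell(e)=L\}$.
2. Run $\mathrm{Reduce}(A_L,L)$ concurrently for all $L\ge\varepsilon\Psi/m$ with $A_L\neq\emptyset$.
3. For each target $e$ that is still active, put $\ell'(e)=\ell(e)/8$ if $e$ was declared good, and $\ell'(e)=2\ell(e)$ otherwise.
4. If $\sum_e\ell'(e)\le\Psi/2$, replace $\ell$ by $\ell'$.

**Proof of Theorem 11.**

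*Validity.* The initial labels are valid. Suppose that $\ell$ is valid, so that each call of Reduce meets its precondition. Consider the edges with $\ell'(e)\le L$. Those that are not good have $\ell(e)\le L/2$, so their load is at most $L/2$. The good ones have $\ell(e)\le8L$. Load is subadditive, so by Lemma 17(2) their load is at most
$$2\varepsilon(8L+4L+2L+\cdots)=32\varepsilon L=L/2.$$
Hence $\ell'$ is valid.

*Progress.* We bound $\sum_e\ell'(e)$ by treating three kinds of edges.

- Good edges contribute at most $\Psi/8$.
- Edges with $\ell(e)<\varepsilon\Psi/m$ contribute at most $2\varepsilon\Psi$.
- Bad edges contribute at most $2\varepsilon\Psi$ in expectation, by Lemma 17(3).

The expected total is at most $3\Psi/16$. By Markov's inequality, each iteration at least halves $\Psi$ with probability at least $1/2$, given the past. No iteration increases $\Psi$.

Initially $\Psi\le2|T|^2\le t^4$, and $\Psi\ge1$ while a target is active. Two consequences follow. First, for each $j$, the expected number of iterations that start with $2^j\le\Psi<2^{j+1}$ is at most 2. Second, by a Chernoff bound, there are $O(\log(t/\delta))$ iterations with probability at least $1-\delta$.

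*Cost of an iteration.* By Lemma 17(1), each of the $r$ batches involves at most
$$\sum_{L\ge\varepsilon\Psi/m}\frac{2|A_L|}{\varepsilon^2L}\le\frac{2m^2}{\varepsilon^3\Psi}$$
vertices. So an iteration takes $O(1)$ rounds, $O(1+m^2/(k\Psi))$ interventions, and polynomial time.

Let $L$ be a median label. At least $m/2$ edges have label at least $L$, so $L\le2\Psi/m$. At least $m/2$ edges have label at most $L$, and these have load at most $L$. Lemma 9 now gives
$$\frac m2\le\frac{2\nu\Psi}m\qquad\text{and}\qquad\frac m2\le2t\sqrt{\frac\Psi m}.$$
That is, $m^2\le4\nu\Psi$ and $m^3\le16t^2\Psi$. Together with $m\le\Psi$, these yield
$$\frac{m^2}\Psi\le7\min\{\Psi,\ \nu,\ t^{4/3}\Psi^{-1/3}\}.\tag{3}$$
In particular, every iteration uses $O(1+\nu/k)$ interventions, which is $O(\nu_k(G^*,T))$ by Corollary 7. This proves the high probability statement.

*Expected cost.* By (3), the expected number of interventions is at most a constant times
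$$\sum_{0\le j\le4\log t}\Big(1+\frac1k\min\{2^j,\ \nu,\ t^{4/3}2^{-j/3}\}\Big).$$
In each of the ranges $2^j<\nu$ and $2^j>t^4/\nu^3$, the minima are bounded by a geometric series with sum $O(\nu)$. At most $1+4\log(t/\nu)$ indices lie between these ranges, and each has minimum at most $\nu$. Since $t/\nu\ge2$, the total is $O(\log t+\frac\nu k\log\frac t\nu)$. ∎

### A.5 Lower bounds

In both proofs we draw the DAG at random and bound the performance of an arbitrary deterministic algorithm. Averaging over the coins of a randomized algorithm then yields one fixed DAG with the same bound.

**Proof of Lemma 12.** Put $q=\lfloor t/\nu\rfloor\ge2$. Take $\nu$ disjoint undirected paths with $t$ vertices in total and at least $q$ vertices each. Let $T$ be the set of all edges. A DAG in the class is specified by choosing a source in each path, so the class has at least $q^\nu$ members.

Every path needs an intervened vertex, and its source suffices. Sources of different paths can share an intervention. This gives the stated verification numbers.

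The outcome of an intervention is determined by whether each of its vertices lies to the left of, at, or to the right of the source of its path. So there are at most $3^k$ outcomes. Orienting $T$ identifies the DAG, so different DAGs reach different leaves of the algorithm's decision tree. For a uniformly random DAG, the entropy bound for prefix codes gives expected depth at least $\log(q^\nu)/\log(3^k)=\frac\nu k\log_3q$. ∎

**Proof of Theorem 13.** Put $q=\lceil9^s/\delta^2\rceil$. The graph consists of:

- a clique $N=\{x_1,\dots,x_q\}$;
- vertices $a_1,\dots,a_s$, each adjacent to all of $N$;
- for $i\le s$ and $j\le q$, a vertex $b_{ij}$ adjacent to $a_i$ and to $N\setminus\{x_j\}$.

Let $T$ consist of the edges $e_{ij}=\{a_i,b_{ij}\}$. They form $s$ disjoint stars, so $\mathrm{vc}(T)=s$.

Orient $N$ by a uniformly random order. Direct all other edges incident to $N$ away from $N$, and direct $a_i\to b_{ij}$. Every parent set is a clique, so all these DAGs have the same, fully undirected, essential graph.

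The common neighbors of $a_i$ and $b_{ij}$ are exactly $N\setminus\{x_j\}$. So $x_j$ is the only vertex of $N$ in $X(e_{ij})$, and $\mathrm{top}(e_{ij})=x_j$. Hence
$$J(e_{ij})=\{x\in N:x_j\le x\}\cup\{a_i,b_{ij}\}.$$
Let $x_{j^*}$ be the last vertex of $N$. It lies in every target interval, so $\nu_1(G^*,T)=1$. The $s$ intervals $J(e_{ij^*})=\{x_{j^*},a_i,b_{ij^*}\}$ pairwise share only $x_{j^*}$. An algorithm that finishes with fewer than $s$ interventions must therefore intervene on $x_{j^*}$.

Call a vertex of $N$ a *candidate* if it comes after every vertex of $N$ intervened on so far, and let $c$ be the number of candidates. Initially $c=q$. We have $c=0$ exactly when $x_{j^*}$ has been intervened on.

No revealed direction depends on the relative order of the candidates, so this order is uniform given the history. An intervention on a non-candidate leaves $c$ unchanged. An intervention on a candidate replaces $c$ by a uniform element $c'$ of $\{0,\dots,c-1\}$, and
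$$\mathbb E\Big[\frac1{\sqrt{c'+1}}\Big]=\frac1c\sum_{i=1}^c\frac1{\sqrt i}\le\frac2{\sqrt c}\le\frac3{\sqrt{c+1}}.$$
After at most $s-1$ interventions, we thus have
$$\Pr[c=0]\le\mathbb E\Big[\frac1{\sqrt{c+1}}\Big]\le\frac{3^{s-1}}{\sqrt{q+1}}\le\delta.$$
So the algorithm makes at least $s$ interventions with probability at least $1-\delta$. ∎
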